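# OPTIMAL INCREMENTAL SUBGRADIENT METHOD FOR SYSTEMS OF NONSMOOTH CONVEX INEQUALITIES WITH A SIMPLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study a consistent system of $K$ Lipschitz convex inequalities over a bounded, closed convex subset of a real Hilbert space. One query returns the value and a subgradient of one function. Let $\kappa_i\ge1$ be the Lipschitz constant of the $i$th function, multiplied by the radius of the set and divided by the $i$th tolerance. We give a deterministic incremental method that meets every tolerance with $O(\sum_i\kappa_i+\max_i\kappa_i^2)$ queries, whereas the classical bound is $O(K\max_i\kappa_i^2)$. On a ball in an infinite-dimensional space, and for all $\kappa_i\ge8$, the new bound is optimal among deterministic methods up to an absolute constant. The method also minimizes the maximum of the functions, or their worst weighted average over any known set of probability weights, to relative accuracy $\delta$ with $O(K/\delta+1/\delta^2)$ queries.

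*Key words and phrases.* Convex feasibility, minimax optimization, incremental and parallel subgradient methods, oracle complexity.

## 1. Introduction

Our subject is the following problem.

**Problem 1.1.** Let $C$ be a closed convex subset of a real Hilbert space $H$, lying within distance $R$ of a given point of $C$. Let $f_i$ $(i=1,\ldots,K)$ be convex functionals whose subgradients on $C$ have norm at most $M_i$, and suppose that some $u\in C$ satisfies $f_i(u)\le0$ for all $i$. Given $\varepsilon_i\in(0,M_iR]$,

$$\text{find }x\in C\text{ such that }f_i(x)\le\varepsilon_i\quad(i=1,\ldots,K).$$

Each $f_i$ belongs to one user. The cost of a method is its number of *queries*, that is, evaluations of one $f_i$ and one of its subgradients. Put $\kappa_i:=M_iR/\varepsilon_i$ and $\kappa:=\max_i\kappa_i$.

The classical approach, exemplified by cyclic subgradient projections [7], looks for a violated inequality and takes a step along its subgradient. It needs $O(\kappa^2)$ steps, but finding each step may take $K$ queries. The same count $O(K\kappa^2)$ arises when a sum is minimized to relative accuracy $1/\kappa$ by the incremental subgradient method [13], or by the parallel method of Hishinuma and Iiduka [10],

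$$x_{n+1}:=\frac1K\sum_{i=1}^KP_C(x_n-\lambda_ng_{i,n}),\qquad g_{i,n}\in\partial f_i(x_n).\tag{1.1}$$

Method (1.1) requires a constraint with an easily computed projection, and [10] closes by asking for parallel methods that outperform the incremental one. Both points lead to one question: how often must each user be consulted when the users impose nonsmooth constraints of their own?

Better counts are known with stronger oracles or with randomization. Given proximity operators, $\Theta(K\kappa)$ calls are necessary and sufficient to minimize an average deterministically [16], and smoothing [15] gives $O(K\kappa\sqrt{\log K})$ calls for a maximum. Randomized subgradient methods minimize a maximum with $K\kappa^{2/3}+\kappa^2$ queries up to logarithmic factors [2, 6], and this extends to group and $f$-divergence robust objectives [5]. Another sampling method appears in [9]. We know of no published deterministic, dimension-free bound of smaller order than $K\kappa^2$ for a maximum accessed only through values and subgradients.

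We prove the following results.

- Problem 1.1 can be solved deterministically with $O(\sum_i\kappa_i+\kappa^2)$ queries (Theorem 3.5). There is no logarithmic factor and no regularity assumption on the system. The right-hand sides may even be unknowns that range over a given closed convex set.
- If $C$ is a ball, $\dim H=\infty$, and all $\kappa_i\ge8$, every deterministic method needs at least $(\sum_i\kappa_i+\kappa^2)/86$ queries (Theorem 4.3).
- Any known nondecreasing, quasiconvex, Lipschitz function of $f_1,\ldots,f_K$ can be minimized over $C$ to relative accuracy $1/\kappa$ with $O(K\kappa+\kappa^2)$ queries (Theorem 3.8). For convex objectives, additional consistent inequalities can be met approximately at the price of a doubly logarithmic factor (Corollary 3.9).

In the setting of the lower bound, a deterministic parallel method needs $\kappa^2/5$ rounds, however many queries it makes per round. Hence, when $\sum_i\kappa_i\le\kappa^2$, our method matches the worst-case oracle time of the best such method up to a constant, while querying one user at a time.

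Several ingredients are borrowed. The reflections are those of Peaceman–Rachford splitting [12], and their energy accounting is inspired by the scattering argument for delayed systems [1]. Replacing a proximal step by subgradient steps follows the sliding technique [11], and doubling the weights of troublesome constraints goes back to [8]. Our method shares one subgradient trajectory among all users and couples a user's weight to the frequency with which that user is queried. This coupling removes the logarithm. The lower bound develops the resisting oracles of [14, 16] and handles unequal tolerances through a maximal inequality.

Section 2 fixes the model, and Section 3 analyzes the method. Section 4 constructs the worst-case examples. Section 5 lists what remains open.

## 2. Preliminaries

We write $B(x;r)$ for a closed ball and $\mathbf 1:=(1,\ldots,1)\in\mathbb R^K$. Elements of the Hilbert space $H\times\mathbb R$ are written $b=(b',b'')$. Constants hidden in $O(\cdot)$ are absolute. In any Hilbert space,

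$$\|2y-b-u\|^2-\|b-u\|^2=4\langle y-b,y-u\rangle.\tag{2.1}$$

**2.1. Subdifferentiability and projection.** A vector $g$ belongs to $\partial f(x)$ if $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y$. The metric projection $P_C$ is nonexpansive and satisfies [3]

$$\langle P_C(x)-x,P_C(x)-u\rangle\le0\qquad(u\in C).\tag{2.2}$$

**Proposition 2.1** (cf. [4]). *Let $z\in C$, $d\in H$, $0<\theta_1<\theta_2$, and $e_j:=P_C(z+\theta_jd)-z$. Then $\|e_2\|\le(\theta_2/\theta_1)\|e_1\|$.*

*Proof.* By (2.2), $\langle\theta_1d-e_1,e_2-e_1\rangle\le0$ and $\langle\theta_2d-e_2,e_1-e_2\rangle\le0$. Eliminating $d$ gives $\langle\theta_1e_2-\theta_2e_1,e_2-e_1\rangle\le0$. The Cauchy–Schwarz inequality then yields

$$(\theta_1\|e_2\|-\theta_2\|e_1\|)(\|e_2\|-\|e_1\|)\le0.$$

If the claim failed, both factors would be positive. ∎

**2.2. Main problem.** The $K$ users operate under the following conditions.

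**Assumption 2.2.**

(A1) $C\subset H$ is closed and convex, $P_C$ is available, and $x_0\in C$ and $R>0$ with $C\subset B(x_0;R)$ are known.

(A2) Each $f_i:H\to\mathbb R$ is convex and continuous.

(A3) A query $(i,x)$ with $x\in C$ returns $f_i(x)$ and some $g\in\partial f_i(x)$ with $\|g\|\le M_i$, where $M_i>0$ is known.

(A4) The users may exchange information freely. Only queries are counted.

By (A3), $f_i$ is $M_i$-Lipschitz on $C$. A method is *deterministic* if its queries and output are functions of the known data and the earlier answers. Put $F:=(f_1,\ldots,f_K)$.

**Problem 2.3.** Under Assumption 2.2, let $\varepsilon_i\in(0,M_iR]$, and let $D\subset\mathbb R^K$ be a known closed convex set such that $F(u)\in D$ for some $u\in C$. Find $x\in C$ and $v\in D$ with $f_i(x)\le v_i+\varepsilon_i$ for all $i$.

Problem 1.1 is the case $D=(-\infty,0]^K$.

After $K$ queries at $x_0$, we may replace $f_i$ by $(f_i(x_0+R\,\cdot)-f_i(x_0))/(M_iR)$ and transform $C$ and $D$ accordingly. Then $|f_i|\le1$ on $C$, so we may also intersect $D$ with $[-1,1]^K$. This gives the normal form

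$$0\in C\subset B(0;1),\qquad M_i=1,\qquad f_i(0)=0,\qquad D\subset[-1,1]^K,\tag{2.3}$$

in which the tolerances are $1/\kappa_i$.

The lower bound will use a discrete form of the Hardy–Littlewood maximal inequality.

**Proposition 2.4.** *Let $\mu$ be a finitely supported probability measure on $\mathbb Z$, and put*

$$\rho_t:=\max_{r=1,2,\ldots}\frac{\max\{\mu([t+1,t+r]),\,\mu([t-r,t-1])\}}r.$$

*Then $\sum_{t=1}^Q\sqrt{\rho_t}\le\sqrt{8Q}$ for every integer $Q\ge1$.*

*Proof.* Fix $\sigma>0$, and consider the $t\in\{1,\ldots,Q\}$ for which $\mu([t+1,t+r])\ge\sigma r$ for some $r\ge1$. Take the least such $t$ with a corresponding $r$, discard $t,\ldots,t+r-1$, and repeat. The chosen intervals $[t+1,t+r]$ are disjoint, so there are at most $\sum r\le1/\sigma$ such integers.

Intervals on the left are treated symmetrically. Thus at most $2/\sigma$ of the numbers $\rho_1,\ldots,\rho_Q$ reach $\sigma$, and the $k$th largest is at most $2/k$. Finally, $\sum_{k\le Q}\sqrt{2/k}\le\sqrt{8Q}$. ∎

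## 3. Incremental algorithm

We work in the normal form (2.3). A single point $z\in C$ passes from user to user, and every query is made at its current position. The step size $\lambda>0$ limits the length of each move of $z$. The following procedure takes the place of a projection onto the epigraph of $f_i$.

**Procedure 3.1** (user $i$, input $b\in H\times\mathbb R$, weight $w>0$).

Step 0. Set $r:=w$ and $y:=0\in H\times\mathbb R$.

Step 1. Query $(i,z)$, obtaining $f_i(z)$ and $g$. Define

$$\eta:=\max\{b'',f_i(z)-\lambda\},\qquad d:=b'-(\eta-b'')g-z,\qquad z(s):=P_C\Big(z+\frac s{1+s}d\Big).$$

Step 2. Let $s$ be the first of $r,r/2,r/4,\ldots$ with $\|z(s)-z\|\le\lambda$.

Step 3. Set $y:=y+(s/w)(z(s),\eta)$, $z:=z(s)$, and $r:=r-s$. If $r>0$, return to Step 1. Otherwise output $y$.

The main algorithm takes powers of two $n_1,\ldots,n_K\ge1$ as parameters. Let $L$ be the least power of two with $L\ge\log_2(K+2)$, and put

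$$n:=\max_in_i,\qquad S:=\sum_in_i,\qquad N:=Ln,\qquad\lambda:=1/n.$$

User $i$ keeps a vector $a_i\in H\times\mathbb R$, a weight $w_i$, and a period $\ell_i$.

**Algorithm 3.2.**

Step 0. Set $z:=0$ and $t:=1$. For every $i$, set $a_i:=0$, $w_i:=n_i/S$, and $\ell_i:=N/n_i$.

Step 1. With $\beta_i:=w_i/\ell_i$, compute

$$x_t:=P_C\Big(\frac{\sum_i\beta_ia_i'}{\sum_i\beta_i}\Big),\qquad v_t:=\operatorname*{argmin}_{v\in D}\sum_i\beta_i(v_i-a_i'')^2,\qquad\xi_{i,t}:=(x_t,v_{t,i}).$$

Step 2. The users $i$ for which $\ell_i$ divides $t$ act one after another as follows.

(a) Put $m:=\ell_i^{-1}\sum_{\tau=t-\ell_i+1}^t\xi_{i,\tau}$ and $b:=2m-a_i$. Run Procedure 3.1 with input $b$ and weight $w_i$. With its output $y$, set $a_i:=2y-b$.

(b) If now $\|a_i\|>5$, perform a *reset*: set $a_i:=0$, $w_i:=2w_i$, and $\ell_i:=\max\{\ell_i/2,1\}$.

Step 3. If $t<N$, increase $t$ by one and return to Step 1. Otherwise output $(\bar x,\bar v):=N^{-1}\sum_{t=1}^N(x_t,v_t)$.

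Step 1 makes no queries and is defined whenever $D$ is nonempty. For Problem 1.1, $D$ is a box and $v_t$ is obtained by clipping coordinates.

Each new period divides the previous one, and all periods divide $N$. The times at which user $i$ acts therefore split $\{1,\ldots,N\}$ into consecutive *blocks*. The length of a block is the current period, and $a_i,w_i,\ell_i$ change only at its end.

**Lemma 3.3.** *Suppose that Assumption 2.2 and (2.3) hold. Procedure 3.1 stops after a finite number $q$ of queries, and its output satisfies*

$$y'\in C,\qquad f_i(y')\le y''+2\lambda,\qquad\|2y-b\|\le\|b\|+2\sqrt2.\tag{3.1}$$

*If it moves $z$ from $z_{\rm in}$ to $z_{\rm out}$, then for every $u\in C$, with $u_i:=(u,f_i(u))$,*

$$w\|2y-b-u_i\|^2+2\|z_{\rm out}-u\|^2+\frac{(q-1)\lambda^2}2\le w\|b-u_i\|^2+2\|z_{\rm in}-u\|^2.\tag{3.2}$$

*Proof.* In every pass through Steps 1–3 we have $\|d\|\le\Gamma:=\|b'\|+|b''|+2$, and hence $\|z(s)-z\|\le s\Gamma$. So Step 2 ends with $s=r$ or $s>\lambda/(2\Gamma)$, and the procedure stops.

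In every pass but the last, the value $2s$ was rejected. Since $2s/(1+2s)\le2s/(1+s)$, Proposition 2.1 shows that in these passes

$$\|z(s)-z\|\ge\tfrac12\|z(2s)-z\|>\lambda/2.\tag{3.3}$$

Consider one pass, and write $z^+:=z(s)$ and $\zeta:=(z^+,\eta)$. Then

$$z^+\in C,\qquad f_i(z^+)\le f_i(z)+\lambda\le\eta+2\lambda,\qquad b''\le\eta\le\max\{b'',1\}.$$

The output $y$ is the convex combination of the points $\zeta$ with coefficients $s/w$. This gives the first two claims in (3.1). It also gives $\|2y'-b'\|\le\|b'\|+2$ and $|2y''-b''|\le|b''|+2$, which imply the third.

Put $p:=\eta-b''\ge0$. Since $z^+$ is the projection of $(z+s(b'-pg))/(1+s)$, inequality (2.2) yields

$$2s\langle z^+-b'+pg,z^+-u\rangle\le2\langle z-z^+,z^+-u\rangle=\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.$$

If $p>0$, then $\eta=f_i(z)-\lambda$, and so

$$\langle g,z^+-u\rangle\ge\langle g,z-u\rangle-\lambda\ge\eta-f_i(u).$$

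Whether or not $p>0$, it follows that

$$2s\langle\zeta-b,\zeta-u_i\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.$$

Sum over the passes. By (3.3) and the convexity of $\zeta\mapsto\langle\zeta-b,\zeta-u_i\rangle$,

$$2w\langle y-b,y-u_i\rangle\le\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2-(q-1)\lambda^2/4.$$

Doubling this inequality and applying (2.1) gives (3.2). ∎

**3.1. Constant step-size rule.** We first analyze one run of Algorithm 3.2, during which $\lambda$ is fixed. A single energy controls both the resets and the repeated queries within calls of Procedure 3.1.

**Lemma 3.4.** *Apply Algorithm 3.2 to Problem 2.3 in the form (2.3). The total increase of $\sum_iw_i$ is at most $1/2$. Moreover, the sum of $q-1$ over all calls of Procedure 3.1 is at most $8n^2$.*

*Proof.* Fix $u\in C$ with $F(u)\in D$, and put $u_i:=(u,f_i(u))$, so that $\|u_i\|\le\sqrt2$. At any moment, let $B_i$ be the set of iterations whose Step 1 has been executed since user $i$ last acted, or since the start. Define

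$$E:=2\|z-u\|^2+\sum_{i=1}^K\frac{w_i}{\ell_i}\Big(\sum_{\tau\in B_i}\|2\xi_{i,\tau}-a_i-u_i\|^2+(\ell_i-|B_i|)\|a_i-u_i\|^2\Big).$$

Since $|B_i|\le\ell_i$, we have $E\ge0$. Initially $E\le2+2\sum_iw_i=4$. We examine the three operations that change $E$.

Step 1 adds $t$ to every $B_i$. By (2.1), it changes $E$ by

$$4\sum_i\beta_i\langle x_t-a_i',x_t-u\rangle+4\sum_i\beta_i(v_{t,i}-a_i'')(v_{t,i}-f_i(u)).$$

The first sum is nonpositive by (2.2). The second is nonpositive by the optimality condition for $v_t$, because $F(u)\in D$.

Just before user $i$ performs Step 2(a), we have $|B_i|=\ell_i$. By convexity, the $i$th summand of $E$ is then at least $w_i\|b-u_i\|^2$. Just afterwards, $B_i$ is empty and the summand equals $w_i\|2y-b-u_i\|^2$. By (3.2), $E$ falls by at least $(q-1)\lambda^2/2$.

A reset from weight $w$ replaces a summand of at least $(5-\sqrt2)^2w\ge12w$ by $2w\|u_i\|^2\le4w$. Thus $E$ falls by at least $8w$, while $\sum_iw_i$ rises by $w$.

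The total fall of $E$ is at most $4$, which proves both claims. ∎

**Theorem 3.5.** *Apply Algorithm 3.2 to Problem 2.3 in the form (2.3). It makes at most $\frac32\sum_in_i+8n^2$ queries, and its output satisfies $\bar x\in C$, $\bar v\in D$, and*

$$f_i(\bar x)\le\bar v_i+\frac{26}{n_i}\qquad(i=1,\ldots,K).$$

*Consequently, Problems 1.1 and 2.3 can be solved deterministically with $O(\sum_i\kappa_i+\max_i\kappa_i^2)$ queries.*

*Proof.* Fix a user $i$. Let $j$ be its total number of resets, and put $\nu:=n/n_i$. After $k$ resets its period is $\ell^{(k)}=\max\{2^{-k}L\nu,1\}$, and its final weight is $w_i=2^jn_i/S$.

Every block of this user has length at least $2^{-j}L\nu$. The user therefore calls Procedure 3.1 at most $2^jn_i=Sw_i$ times. By Lemma 3.4, the final weights sum to at most $3/2$, so there are at most $3S/2$ calls in all. The second part of that lemma now gives the query bound.

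Lemma 3.4 also gives $(2^j-1)n_i/S\le1/2$, whence $2^{j+1}\le2+S/n_i\le(K+2)\nu$. Since $\nu$ is a power of two, $j+1\le L+\log_2\nu\le L\nu$. Therefore

$$\sum_{k=0}^j\ell^{(k)}\le2L\nu+(j+1)\le3L\nu=\frac{3N}{n_i}.\tag{3.4}$$

Step 2(a) adds $2(y-m)$ to $a_i$. Before this step, $\|a_i\|\le5$ and $\|m\|\le\sqrt2$. By (3.1), the resulting vector has norm at most $5+4\sqrt2<11$.

Consider the blocks of user $i$ that begin after exactly $k$ resets. Over these blocks $a_i$ starts from zero and its increments telescope. Hence the sum of their vectors $y-m$ has norm at most $11/2$.

Let $\bar y$ be the average of the outputs $y$ of user $i$, weighted by block length. The same average of the vectors $m$ is $(\bar x,\bar v_i)$. By (3.4),

$$\|\bar y-(\bar x,\bar v_i)\|\le\frac1N\sum_{k=0}^j\frac{11}2\ell^{(k)}\le\frac{33}{2n_i}.$$

Convexity and (3.1) give $\bar y'\in C$ and $f_i(\bar y')\le\bar y''+2\lambda$. Also $\bar x\in C$ and $\bar v\in D$ by convexity. As $f_i$ is $1$-Lipschitz on $C$,

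$$f_i(\bar x)-\bar v_i\le2\lambda+\|\bar x-\bar y'\|+|\bar y''-\bar v_i|\le\frac2n+\frac{33\sqrt2}{2n_i}\le\frac{26}{n_i}.$$

For the last assertion, take $n_i$ to be the least power of two with $n_i\ge26\kappa_i$. Then $n_i<52\kappa_i$, and the normalization costs $K\le\sum_i\kappa_i$ further queries. ∎

**3.2. Diminishing step-size rule.** We now minimize $\varphi:=\Phi\circ F$ over $C$ without knowing the optimal value, by repeating Algorithm 3.2 with geometrically diminishing step sizes.

**Assumption 3.6.** The function $\Phi:\mathbb R^K\to\mathbb R$ is known, quasiconvex, and nondecreasing in each coordinate. For a known $M>0$,

$$\Phi(v+t(M_1,\ldots,M_K))\le\Phi(v)+tM\qquad(v\in\mathbb R^K,\ t\ge0).$$

The maximum satisfies this with $M=\max_iM_i$. So does $\Phi(v)=\sup_{p\in\mathcal P}\langle p,v\rangle$ for any nonempty set $\mathcal P$ of probability vectors. The sum, which is the objective of [10], satisfies it with $M=\sum_iM_i$.

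When passing to (2.3), we also subtract $\varphi(x_0)$ from the objective and divide it by $MR$. Then $\Phi(0)=0$ and $\Phi(v+t\mathbf1)\le\Phi(v)+t$ for $t\ge0$. In particular, $\Phi$ is continuous and $|\varphi|\le1$ on $C$.

**Algorithm 3.7.**

Step 0. Set $k:=0$, $\hat x_0:=0$, and $\alpha_0:=-1$.

Step 1. Put $\Delta_k:=(3/4)^k$ and

$$D_k:=\{v\in[-1,1]^K:\Phi(v)\le\alpha_k+\Delta_k/2\}.$$

Let $n$ be the least power of two with $n\ge104/\Delta_k$. If $D_k\ne\emptyset$, run Algorithm 3.2 with $D=D_k$ and all $n_i=n$. Abandon the run if it asks for more than $\frac32Kn+8n^2$ queries.

Step 2. If a point $\bar x$ was produced and $\varphi(\bar x)\le\alpha_k+3\Delta_k/4$, set $(\hat x_{k+1},\alpha_{k+1}):=(\bar x,\alpha_k)$. Otherwise set $(\hat x_{k+1},\alpha_{k+1}):=(\hat x_k,\alpha_k+\Delta_k/4)$.

Step 3. Increase $k$ by one and return to Step 1.

**Theorem 3.8.** *Suppose that Assumptions 2.2 and 3.6 hold. For every $\varepsilon\in(0,MR]$, Algorithm 3.7 yields, in the original variables, a point $x\in C$ with $\varphi(x)\le\inf_C\varphi+\varepsilon$ after*

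$$O\Big(\frac{KMR}\varepsilon+\frac{M^2R^2}{\varepsilon^2}\Big)$$

*queries.*

*Proof.* In the normalized variables, we show by induction that

$$\alpha_k\le\inf_C\varphi,\qquad\varphi(\hat x_k)\le\alpha_k+\Delta_k.$$

Both inequalities hold for $k=0$, and both are plainly preserved in the first case of Step 2.

Suppose that some $u\in C$ has $\varphi(u)\le\alpha_k+\Delta_k/2$. Then $F(u)$ lies in the closed convex set $D_k$. By Theorem 3.5, the run is completed and

$$\varphi(\bar x)\le\Phi(\bar v)+26/n\le\alpha_k+3\Delta_k/4,$$

so the first case occurs. Hence the second case implies $\inf_C\varphi\ge\alpha_k+\Delta_k/2\ge\alpha_{k+1}$. In that case we also have $\alpha_{k+1}+\Delta_{k+1}=\alpha_k+\Delta_k$, which completes the induction.

Stage $k$ uses $O(K/\Delta_k+1/\Delta_k^2)$ queries, including the $K$ needed to evaluate $\varphi(\bar x)$. Summing this geometric sequence over the stages with $\Delta_k>\varepsilon/(MR)$ proves the bound. ∎

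The next result covers feasible sets that are not simple. It requires neither a Slater point nor the existence of Lagrange multipliers.

**Corollary 3.9.** *Suppose that Assumptions 2.2 and 3.6 hold and that $\Phi$ is convex. Let $I\subset\{1,\ldots,K\}$ be such that $X:=\{x\in C:f_i(x)\le0\ (i\in I)\}$ is nonempty. For $\delta\in(0,1/2]$, a deterministic method finds $x\in C$ with*

$$\varphi(x)\le\inf_X\varphi+\delta MR,\qquad f_i(x)\le6\delta M_iR\quad(i\in I),$$

*using $O\big((K/\delta+1/\delta^2)\log\log(4/\delta)\big)$ queries.*

*Proof.* Put $\psi:=\varphi/(MR)$ and $\psi^\star:=\inf_X\psi$. Let $h$ be the maximum of $0$ and the functions $f_i/(M_iR)$, $i\in I$. For $\mu\in(0,1]$, Theorem 3.8 applies to $\mu\psi+h$ with constant $2/R$. So $O(K/\delta+1/\delta^2)$ queries give a point $x_\mu\in C$ and the value $h(x_\mu)$, where

$$\mu(\psi(x_\mu)-\psi^\star)+h(x_\mu)\le\delta.\tag{3.5}$$

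Call $\mu$ *good* if $h(x_\mu)\le3\delta$. Since $\psi$ varies by at most $2$ on $C$, every $\mu\le\delta$ is good. If $\mu=1$ is good, its point $x_\mu$ has the required properties.

Otherwise, bisect on the exponent in $\mu=2^{-k}$, $0\le k\le\lceil\log_2(1/\delta)\rceil$, always keeping one good endpoint and one that is not good. After $O(\log\log(4/\delta))$ trials, we have a good $\mu$ for which $\gamma:=h(x_{2\mu})>3\delta$. By (3.5),

$$\psi(x_\mu)-\psi^\star\le\frac\delta\mu,\qquad\psi(x_{2\mu})-\psi^\star\le\frac{\delta-\gamma}{2\mu}\le-\frac\gamma{3\mu}.$$

Put $\theta:=3\delta/\gamma<1$ and $x:=(1-\theta)x_\mu+\theta x_{2\mu}$. Convexity gives $\psi(x)\le\psi^\star$ and $h(x)\le6\delta$. ∎

## 4. Worst-case examples

In this section $H$ is infinite-dimensional. In the two lemmas, $C=B(0;1)$ and all $M_i=1$. The first lemma limits the accuracies that can be achieved simultaneously for different users.

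**Lemma 4.1.** *Consider a deterministic method that makes at most $Q\ge1$ queries. There are nonnegative, convex, $1$-Lipschitz functions $f_1,\ldots,f_K$ with a common zero in $C$, and an index $i_0$, with the following property. If $\hat x$ is the output and $\delta_i:=f_i(\hat x)$, then $\delta_i>0$ for $i\ne i_0$, and*

$$\sum_{i\ne i_0,\ \delta_i\le1/4}\frac1{\delta_i}\le80Q.$$

*Proof.* By adding dummy queries, we may assume that the method makes exactly $Q$ queries $(i_t,x_t)$.

*Construction.* Put $\alpha:=(2Q)^{-1/2}$. On receiving the $t$th query, set $p_t:=\alpha\sum_{s<t}e_s$, and choose a unit vector $e_t$ orthogonal to $x_1,\ldots,x_t$ and $e_1,\ldots,e_{t-1}$. Answer according to the distance function of

$$A_t:=\operatorname{conv}\{p_s:s\le t,\ i_s=i_t\}.$$

The subgradient returned is the normalization of $x_t-P_{A_t}(x_t)$, or $0$ if this vector vanishes.

After the output, choose a unit vector $e_{Q+1}$ orthogonal to $\hat x$ and to all $x_t$ and $e_t$. Define

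$$p_{Q+1}:=\alpha\sum_{s\le Q}e_s+\frac{e_{Q+1}}{\sqrt2},\qquad T_i:=\{t\le Q:i_t=i\},\qquad C_i:=\operatorname{conv}\{p_t:t\in T_i\cup\{Q+1\}\}.$$

Let $f_i$ be the distance to $C_i$. The unit vector $p_{Q+1}$ is a common zero of these functions.

The orthogonal projection onto $\{e_t,\ldots,e_{Q+1}\}^\perp$ fixes $x_t$ and sends each $p_s$ to $p_{\min\{s,t\}}$. It therefore maps $C_{i_t}$ onto its subset $A_t$. Hence $P_{C_{i_t}}(x_t)=P_{A_t}(x_t)$, and all the answers were correct for $f_1,\ldots,f_K$.

*Distribution functions.* Let $i_0$ minimize $\delta_i$. Write $y_i:=P_{C_i}(\hat x)=\sum_t\mu_i(t)p_t$, where $\mu_i$ is a probability measure on $T_i\cup\{Q+1\}$. Let $G_i(\tau):=\mu_i((-\infty,\tau])$ for $\tau\in\mathbb R$, and put $G:=G_{i_0}$.

For $s=1,\ldots,Q$, we have $\langle y_i,e_s\rangle=\alpha(1-G_i(s))$. Since $\|y_i-y_{i_0}\|\le2\delta_i$,

$$\int_{\mathbb R}(G_i-G)^2\,d\tau=\sum_{s=1}^Q(G_i(s)-G(s))^2\le8Q\delta_i^2.\tag{4.1}$$

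Moreover, $\mu_i(Q+1)/\sqrt2=\langle y_i-\hat x,e_{Q+1}\rangle\le\delta_i$. Thus $\mu_i(T_i)\ge1/2$ whenever $\delta_i\le1/4$.

*The cost of a jump.* Let $\rho_t$ be as in Proposition 2.4 for $\mu=\mu_{i_0}$. Fix $i\ne i_0$ and $t\in T_i$. Since $\mu_{i_0}(t)=0$, we have $\rho_t>0$ and

$$|G(\tau)-G(t)|\le\rho_t|\tau-t|\qquad(\tau\in\mathbb R).$$

For $\omega\in(0,1)$, let $W_\omega$ be the set of $\tau$ such that $\omega$ lies between $G(\tau)$ and $G_i(\tau)$. By Tonelli's theorem,

$$\int_{\mathbb R}(G_i-G)^2\,d\tau=\int_0^1\int_{W_\omega}2|\omega-G(\tau)|\,d\tau\,d\omega.$$

Take $\omega$ in the interval $J_t:=(G_i(t)-\mu_i(t),G_i(t))$. Put $h:=|\omega-G(t)|$, and let $0<s<h/\rho_t$.

- If $\omega>G(t)$, then $G(t+s)\le G(t)+\rho_ts<\omega<G_i(t+s)$.
- If $\omega<G(t)$, then $G_i(t-s)<\omega<G(t)-\rho_ts\le G(t-s)$.

In either case the inner integral is at least $\int_0^{h/\rho_t}2(h-\rho_ts)\,ds=h^2/\rho_t$. The intervals $J_t$ are disjoint, and $\int_{J_t}(\omega-G(t))^2\,d\omega\ge\mu_i(t)^3/12$. Together with (4.1), this gives

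$$\sum_{t\in T_i}\frac{\mu_i(t)^3}{\rho_t}\le96Q\delta_i^2.$$

*Summation.* If $i\ne i_0$ and $\delta_i\le1/4$, Hölder's inequality yields

$$\frac18\le\Big(\sum_{t\in T_i}\mu_i(t)\Big)^3\le96Q\delta_i^2\Big(\sum_{t\in T_i}\sqrt{\rho_t}\Big)^2.$$

So $\delta_i>0$ and $1/\delta_i\le\sqrt{768Q}\sum_{t\in T_i}\sqrt{\rho_t}$. The sets $T_i$ are disjoint. By Proposition 2.4, the sum in the statement is therefore at most $\sqrt{768Q}\sqrt{8Q}\le80Q$. ∎

A *parallel method* proceeds in rounds. In each round it makes finitely many queries, chosen from the answers of earlier rounds. Method (1.1) is an example, and a sequential method is the case of one query per round. The next lemma is the classical construction of Nemirovski and Yudin [14].

**Lemma 4.2.** *For every deterministic parallel method with at most $T$ rounds, there is a convex $1$-Lipschitz function $f$ with $\min_Cf\le0$ such that, when $f_1=\cdots=f_K=f$, the output satisfies $f(\hat x)\ge1/(2\sqrt{T+1})$.*

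*Proof.* Treat the output as a query in round $T+1$. Once the queries of round $t$ are known, choose a unit vector $e_t$ orthogonal to $e_1,\ldots,e_{t-1}$ and to all points queried so far. With $\gamma:=(T+1)^{-3/2}/2$, let

$$f(x):=\max_{1\le s\le T+1}(\langle e_s,x\rangle-s\gamma)+(T+1)^{-1/2}.$$

The oracle returns $e_s$ for the least maximizing index $s$. At a point queried in round $t$, every term with $s>t$ is smaller than the $t$th term. The answers in that round thus depend only on $e_1,\ldots,e_t$, and the construction is consistent.

We have $f\le0$ at the unit vector $-(T+1)^{-1/2}\sum_se_s$. The last term of the maximum gives $f(\hat x)\ge(T+1)^{-1/2}/2$. ∎

**Theorem 4.3.** *Let $H$ be infinite-dimensional, and let $C=B(x_0;R)$.*

(i) *Suppose that $\kappa_i\ge8$ for all $i$, and put $\kappa:=\max_i\kappa_i$. In the worst case, every deterministic method for Problem 1.1 needs at least $(\sum_i\kappa_i+\kappa^2)/86$ queries and at least $\kappa^2/5$ rounds.*

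(ii) *Suppose that all $M_i=M$ and $\kappa:=MR/\varepsilon\ge8$. Let $\Phi$ satisfy Assumption 3.6, be invariant under permutations of the coordinates, and satisfy $\Phi(t\mathbf1)=t$ for all $t$. In the worst case, every deterministic method that minimizes $\Phi\circ F$ to accuracy $\varepsilon$ needs at least $(K\kappa+\kappa^2)/327$ queries and at least $\kappa^2/5$ rounds.*

*Proof.* We transfer the functions of the two lemmas to $C$ by the rescaling $x\mapsto M_iRf_i((x-x_0)/R)$. Let $Q$ and $T$ be the worst-case numbers of queries and rounds.

In both parts, Lemma 4.2 forces $1/(2\sqrt{T+1})\le1/\kappa$. Hence $T\ge\kappa^2/4-1\ge\kappa^2/5$. Viewing each query as a round, we also get $Q\ge\kappa^2/5\ge\kappa$.

(i) On the instance of Lemma 4.1, we must have $\delta_i\le1/\kappa_i$ for all $i$. Thus $\sum_i\kappa_i\le80Q+\kappa\le81Q$. Adding $\kappa^2\le5Q$ proves the claim.

(ii) Averaging over permutations and using quasiconvexity gives $\Phi(v)\ge K^{-1}\sum_iv_i$. On the instance of Lemma 4.1 the optimal value is $0$, so $K^{-1}\sum_i\delta_i\le1/\kappa$. At least $K/2$ indices therefore have $\delta_i\le2/\kappa\le1/4$. The lemma gives $(K/2-1)\kappa/2\le80Q$, whence $K\kappa\le322Q$. Adding $\kappa^2\le5Q$ proves the claim. ∎

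Part (ii) applies to the maximum, to the mean of the $k$ largest values, and to the worst weighted average over any permutation-invariant set of probability vectors. Its case of the plain average is already contained in [14, 16].

## 5. Conclusion and future work

On a ball in an infinite-dimensional Hilbert space, and for $\kappa_i\ge8$, the deterministic query complexity of a consistent system of Lipschitz convex inequalities is

$$\Theta\Big(\sum_{i=1}^K\kappa_i+\max_{1\le i\le K}\kappa_i^2\Big).$$

Each inequality contributes its own $\kappa_i$ linearly, and the quadratic cost of nonsmoothness is paid only once. The upper bound holds on every bounded, closed convex set. It also settles the deterministic complexity of minimizing a maximum, and of the other symmetric objectives in Theorem 4.3(ii). For these problems, the search for faster parallel methods proposed in [10] meets a worst-case limit: once $K\le\kappa$, deterministic parallelism can save only a constant factor in oracle time.

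The results concern query counts. The constants have not been optimized, no numerical experiments were performed, and convergence of the sequence $\{\hat x_k\}$ itself is not claimed. Two theoretical questions remain. The first is whether the doubly logarithmic factor in Corollary 3.9 can be removed. The second is the randomized complexity of Problem 2.3 for general $D$ and unequal tolerances. For the maximum, [2] together with Theorem 4.3 shows that randomization helps when $K$ is much larger than $\kappa$.

## References

[1] R. J. Anderson and M. W. Spong, Bilateral control of teleoperators with time delay, IEEE Trans. Automat. Control 34 (1989), 494–501.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, Adv. Neural Inf. Process. Syst. 34 (2021).

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

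[4] P. H. Calamai and J. J. Moré, Projected gradient methods for linearly constrained problems, Math. Program. 39 (1987), 93–116.

[5] Y. Carmon and D. Hausler, Distributionally robust optimization via ball oracle acceleration, Adv. Neural Inf. Process. Syst. 35 (2022).

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, Proc. 34th Conference on Learning Theory, 2021.

[7] Y. Censor and A. Lent, Cyclic subgradient projections, Math. Program. 24 (1982), 233–235.

[8] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995), 488–499.

[9] E. Gladin, A. Popova and G. Babinskii, Sampled-max subgradient method for convex finite-max optimization, arXiv:2609.32872, 2026.

[10] K. Hishinuma and H. Iiduka, Parallel subgradient method for nonsmooth convex optimization with a simple constraint, Linear Nonlinear Anal. 1 (2015), 67–77.

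[11] G. Lan, S. Lee and Y. Zhou, Communication-efficient algorithms for decentralized and stochastic optimization, Math. Program. 180 (2020), 237–284.

[12] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964–979.

[13] A. Nedić and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, SIAM J. Optim. 12 (2001), 109–138.

[14] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127–152.

[16] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).
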